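# Regret limits in communicating MDPs with known dynamics: The price of travel

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the regret can be in an average-reward communicating Markov Decision Process (MDP) with known transitions and unknown rewards in $[0,1]$. Consider $S\ge6$ states, $K\ge3S$ state-action pairs, diameter $D\ge3$, and a known horizon $T\ge\max\{K^{1+\alpha},DS\}$, where $\alpha>0$. We prove that, up to factors depending only on $\alpha$, the minimax expected regret is
$$\sqrt{KT}+DS\,\log\Big(2+\frac{\log T}{\log(2+D^2S^2/(KT))}\Big).$$
The diameter is thus paid per state rather than per pair, with a doubly logarithmic factor that cannot be removed. The lower bound holds on MDPs satisfying the structural assumptions of Saber et al. (2024), whereas the matching strategy only needs the MDP to be communicating. When the gain gap $\Delta$ is positive, the same strategy has regret $O(K\log(T)/\Delta+DS\log(2+\log(1/\Delta)))$.

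**Keywords:** Average-reward Markov decision process, known dynamics, minimax lower bound, diameter, real-time dynamic programming

## 1. Introduction

A learner that knows the transitions of an MDP, but not its rewards, faces two difficulties. It must estimate the rewards, as in a bandit problem. It must also travel to the places where they can be observed, and it cannot be reset.

Saber et al. (2024) address both with `IMED-KD`, which treats policies as arms and plays each selected policy until its frequently recurrent pairs are covered. The leading term of their regret bound has order $K(D+B)\log(T)/\Delta^2$, where $\Delta$ is a gap between gains and $B$ bounds the cover times. Their analysis excludes lazy chains, whose cover times are large, and assumes that policies can be improved locally. They leave open the derivation of lower bounds and the relaxation of the laziness assumption. This leads to the question studied here: *Once the dynamics are known, how much regret is really due to travel?*

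**Contributions** We prove finite-time lower bounds, with and without a gap, in which travel costs $DS$ times an explicit factor of at most doubly logarithmic size (Theorem 2). They hold for $S\ge6$, $K\ge3S$, $D\ge3$ and $T\ge\max\{K,DS\}$, with a longer horizon required in the gap-dependent case. They also show that the bound $\widetilde O(\sqrt{(SA+D)T})$, stated in footnote 1 of Saber et al. (2024) for $A$ actions per state, cannot hold at all horizons for any algorithm.

We then give a strategy, `ASP-KD`, that attains the gap-free lower bound up to a constant factor when $T$ is known and $T\ge K^{1+\alpha}$ for a fixed $\alpha>0$. It also attains the gap-dependent lower bound when $T$ is at most polynomial in $1/\Delta$ (Theorem 7 and Corollary 8). No assumption on cover times or policy improvement is needed.

**Related work** With unknown transitions, Jaksch et al. (2010) prove a lower bound of order $\sqrt{DSAT}$, so that regret remains linear until $T$ has order $DSA$. Analyses based on doubling visit counts, such as theirs, pay one diameter per pair and per doubling. This leaves a term of order $DK\log T$ even when transitions are known. A diameter is likewise paid for each unknown mean in deterministic MDPs (Ortner, 2010) and graph bandits (Zhang et al., 2023). The lower-order terms of Zamir et al. (2026), for unknown transitions, also contain the product of the bias span and $SA$. Boone and Maillard (2025) derive the asymptotic instance-dependent lower bound for communicating MDPs, which concerns the coefficient of $\log T$ and does not see the term studied here. To our knowledge, neither the minimax rate with known dynamics nor a guarantee $\widetilde O(\sqrt{KT}+DS)$ was previously available.

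Our lower bound adapts the multiscale reasoning used for batched bandits (Perchet et al., 2016; Gao et al., 2019) and for bandits with few switches. Closest is Simchi-Levi and Xu (2023), who determine the regret under a switching budget up to logarithmic factors, and show that near-optimal regret requires order $\log\log T$ switches per arm. Here no logarithmic factor may be lost, since it would hide the effect being measured. Our strategy borrows the updates of real-time dynamic programming (Barto et al., 1995), their analysis through decreasing value functions (Efroni et al., 2019), the MOSS index (Audibert and Bubeck, 2009), and the square-root schedules of Cesa-Bianchi et al. (2013).

**Notations** We write $x\lesssim y$ when $x\le Cy$ for a universal constant $C$. We let $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. For $x\ge1$ and $y\ge0$, define
$$\Gamma(x,y)=\log\Big(2+\frac{\log x}{\log(2+y)}\Big).$$
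This function is at least $\log2$, non-decreasing in $x$ and non-increasing in $y$. Multiplying an argument by a positive constant, or raising it to a fixed positive power, changes $\Gamma$ by at most a constant factor. For $z\ge1$ we have $\log(2+zy)\le(1+\log_2z)\log(2+y)$, and therefore
$$\Gamma(x,y)\le\Gamma(x,zy)+\log(1+\log_2z).\tag{1}$$

## 2. Problem formulation

Let $\mathbf M$ be an MDP with state set $\mathcal S$, set of state-action pairs $\mathcal C$, transitions $\mathbf p$ and mean rewards $\mathbf m$. For $f:\mathcal S\to\mathbb R$, write $\mathbf p(c)f=\sum_s\mathbf p(s|c)f(s)$. The diameter is the maximum, over $s\ne s'$, of the least expected time needed to reach $s'$ from $s$. We suppose that some state has two actions, since otherwise there is nothing to learn.

**Assumption 1 (MDP)** *We have $|\mathcal S|\le S$ and $|\mathcal C|\le K$. The diameter is at most $D$, where $D\ge1$. Rewards lie in $[0,1]$.*

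**Gain and gap** Let $\mathcal Q$ be the polytope of distributions $\mu$ on $\mathcal C$ such that $\sum_a\mu(s,a)=\sum_c\mu(c)\mathbf p(s|c)$ for all $s$. Its vertices are the stationary distributions of deterministic policies on their recurrent classes. For $v:\mathcal C\to[0,\infty)$, the optimal gain is $g(v)=\max_{\mu\in\mathcal Q}\langle\mu,v\rangle$. Let $\mathrm{gap}(v)$ be the difference between the values $\langle\mu,v\rangle$ of the best and second-best vertices, which is zero in case of a tie. Put $g^\star=g(\mathbf m)$ and $\Delta_{\mathbf M}=\mathrm{gap}(\mathbf m)$.

In a communicating MDP, the optimality equation
$$g(v)+h_v(s)=\max_a\{v(s,a)+\mathbf p(s,a)h_v\}\tag{2}$$
has a solution (Puterman, 1994, Chapters 8–9). Since $v\ge0$, summing (2) along a fastest route from $s$ to $s'$ gives $h_v(s)\ge h_v(s')-g(v)D$, as observed by Bartlett and Tewari (2009). We may thus take
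$$0\le h_v\le g(v)D.\tag{3}$$

**The online learning problem** The learner $\mathbb A$ knows $\mathbf p,S,K,D$ and $T$. At time $t$, it observes $s_t$ and plays $c_t=(s_t,a_t)$. Each pair $c$ has an independent i.i.d. sequence of rewards, and its $k$-th play reveals the $k$-th term. The average of the first $k$ terms is $\widehat m_{c,k}$. We write $N_c(t)$ for the number of plays of $c$ in the first $t$ steps, and $\mathcal F_t$ for the history up to the observation of $s_t$. The regret, from an arbitrary initial state, is
$$\mathcal R_{\mathbf M}(\mathbb A,T)=\mathbb E\sum_{t=1}^T\big(g^\star-\mathbf m(c_t)\big).$$
Throughout, $W=DS$ and $T_\star=W^2/K$.

**Remark 1** *Saber et al. (2024) use the expected reward of the unique optimal policy in place of $Tg^\star$. By (2) and (3), the two benchmarks differ by at most $D$. Our bounds therefore transfer to their definition, with the lower bounds requiring $S$ to exceed a universal constant. Their gap involves gains truncated at a level $\eta$. For $\eta=0$ and the class of all deterministic policies, it is at most $\Delta_{\mathbf M}$.*

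## 3. Lower bounds

**The star** Let $S\ge6$, $K\ge3S$ and $D\ge3$. Set $n=S-2$, $d=D-2$ and $a=\lfloor(K-1)/n\rfloor-2\ge1$. The states are a corridor, a hub and $n$ leaves.

- The corridor has one action. It leads to the hub with probability $1/d$, and otherwise stays in place.
- The hub has one action per leaf, leading to that leaf.
- Each leaf has an exit action leading to the corridor, and $a$ self-loops called *arms*.

The diameter is $D$, and there are $1+n(a+2)\le K$ pairs. Since $K\le n(a+3)$, the number $J=na\ge4$ of arms satisfies $K/4\le J\le K$.

Arms have Bernoulli rewards, and all other pairs have reward zero. Fix $\Delta\in(0,1/8]$ and an arm $c_0$. In $\mathbf M_0$, arm $c_0$ has mean $1/2+\Delta$ and all other arms have mean $1/2$. For an arm $c\ne c_0$ and $\varepsilon\in[\Delta,1/8]$, we obtain $\mathbf M_{c,\varepsilon}$ from $\mathbf M_0$ by raising the mean of $c$ to $1/2+2\varepsilon$. These MDPs form the family $\mathcal M_\Delta$. They share their transitions, and all have gap at least $\Delta$.

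**Theorem 2 (Lower bounds)** *Let $S\ge6$, $K\ge3S$ and $D\ge3$, and let $\mathbb A$ be any learner.*

*(a) If $T\ge\max\{K,DS\}$ and $\Delta=1/(32\sqrt T)$, then*
$$\sup_{\mathbf M\in\mathcal M_\Delta}\mathcal R_{\mathbf M}(\mathbb A,T)\gtrsim\sqrt{KT}+DS\,\Gamma\Big(\frac TK,\frac{T_\star}T\Big).$$

*(b) If $\Delta\in(0,1/8]$ and $T\ge\max\{K^2\Delta^{-4},DS\Delta^{-2}\}$, then*
$$\sup_{\mathbf M\in\mathcal M_\Delta}\mathcal R_{\mathbf M}(\mathbb A,T)\gtrsim\frac{K\log T}\Delta+DS\,\Gamma\Big(\frac1\Delta,\frac{DS\Delta}K\Big).$$

The proof is in Appendix A. The idea is that a learner with worst-case regret $R$ must sample each arm about $(t/R)^2$ times by time $t$. It cannot have done so before time $K(t/R)^2$, so between these two times it must tour many leaves. Counting the tours gives the following trade-off.

**Proposition 3 (Forced tours)** *Suppose that $\mathbb A$ has regret at most $R$ on all of $\mathcal M_\Delta$. If $\varepsilon\in[\Delta,1/8]$ and $K/\varepsilon\le R\le\varepsilon T/32$, then*
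$$\mathcal R_{\mathbf M_0}(\mathbb A,T)\ge\frac{DS}{144}\,\Gamma\Big(\frac RK,\frac{R\varepsilon}K\Big).$$

**Remark 4** *For the class of deterministic policies, $\mathcal M_\Delta$ satisfies Assumptions 1, 2, 3 and 5 of Saber et al. (2024), which are all their assumptions on the MDP. The optimal policy is unique and unichain. From any starting pair, changing a policy in three states achieves the optimal gain. Each policy and starting pair lead to a single recurrent class, whose expected cover time is at most $D$.*

**Remark 5** *Take $K=1+n(n+1)$, so that each state has at most $A=n$ actions, and let $D=S^2$ and $T=S^3$. Theorem 2 gives expected regret of order $S^3$, whereas $\sqrt{(SA+D)T}\le\sqrt2S^{5/2}$. A guarantee $\widetilde O(\sqrt{(SA+D)T})$, in expectation or with probability $1-1/T$, therefore needs an additive term or a restriction on $T$.*

## 4. Runs with an aspiration level

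In the star, $S$ journeys give access to every arm. In a general MDP, a policy can spread over many states and mix arbitrarily slowly, so it is not clear what should replace a tour. We use the following routine. It takes a number $\lambda$, the *aspiration level*, and surrogate rewards $v_t:\mathcal C\to[0,\infty)$.

**Algorithm 1** `Run`$(\lambda,(v_t))$

1. Set $V(s)=2D$ for every $s$.
2. While $g(v_t)\ge\lambda$, $t\le T$, and an optional limit on the number of steps is not reached:
   - play an action $a_t$ maximizing $q_t(a)=v_t(s_t,a)-\lambda+\mathbf p(s_t,a)V$;
   - set $V(s_t)\leftarrow\min\{V(s_t),q_t(a_t)\}$ and move to time $t+1$.

**Lemma 6 (Cost of a run)** *Consider a run that starts at a stopping time $\sigma$ and plays at times $\sigma\le t<\tau$. Suppose that $\lambda\le2$ is $\mathcal F_\sigma$-measurable, and that $v_t\ge0$ is $\mathcal F_t$-measurable and coordinatewise non-increasing in $t$. Then*
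$$\mathbb E\Big[\sum_{t=\sigma}^{\tau-1}\big(\lambda-v_t(c_t)\big)\,\Big|\,\mathcal F_\sigma\Big]\le4DS.$$

The proof is in Appendix B. The bound does not depend on how often the policy changes. It also requires no upper bound on $v_t$, so exploration bonuses can be magnified at no additional travel cost.

## 5. The ASP-KD strategy

The strategy `ASP-KD` (Aspirations with Known Dynamics) is a sequence of runs, interrupted at the horizon. It uses the constants
$$L=16\log T,\qquad\xi=\sqrt{K/T},\qquad\zeta=\max\{\xi,W/T\},$$
$$U=\sqrt{KT}+W\log L,\qquad\bar\varepsilon=\min\big\{1,\max\{\zeta,KL/U\}\big\}.$$
With $b_k=\sqrt{\log_+(T/(Kk))/k}$, define
$$\bar u_t(c)=\min\Big\{1,\min_{1\le k\le N_c(t-1)}\big(\widehat m_{c,k}+\sqrt{2\log(T)/k}\big)\Big\},$$
$$u_t(c)=\min\Big\{1,\min_{1\le k\le N_c(t-1)}(\widehat m_{c,k}+b_k)\Big\},\qquad w_t(c)=\sqrt{\frac L{N_c(t-1)+1}}.$$
All three are non-negative and non-increasing in $t$, and $u_t\le\bar u_t$. Below, $\sigma$ is the starting time of the current run.

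**a. Aiming high** The first stage sets an aspiration above the optimistic gain, which remains feasible only while the magnified bonuses are large. Let $\varepsilon_0=1$ and
$$x_j=\frac{W\varepsilon_j}{KL},\qquad\Lambda_j=4\max\{1,\sqrt{x_j}\},\qquad\varepsilon_{j+1}=\frac{2\varepsilon_j}{\Lambda_j}.$$
For $j=0,1,\dots$, as long as $\varepsilon_j>\bar\varepsilon$, *phase* $j$ executes `Run`$(g(\bar u_\sigma)+\varepsilon_j,(\bar u_t+\Lambda_jw_t))$.

**b. Committing** If $\mathrm{gap}(\bar u_t)>\varepsilon_{j+1}$ at the end of phase $j$, the learner commits to the vertex $\widehat\mu$ maximizing $\langle\mu,\bar u_t\rangle$. It takes a fastest route to a state of positive $\widehat\mu$-mass. It then plays pairs in the support of $\widehat\mu$ until time $T$, which stationarity makes possible.

**c. Aiming low** If the first stage ends without commitment, a second stage avoids the logarithmic loss caused by the confidence bounds $\bar u_t$. Let $I=\lfloor\log_2(\bar\varepsilon/\zeta)\rfloor$ and
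$$\gamma_i=2^i\zeta,\qquad Q_i=10\sqrt{KT}\,(\xi/\gamma_i)^{1/3},\qquad n_i=\lceil20(W+Q_i)/\gamma_i\rceil.$$
For $i=I,I-1,\dots,0$, *level* $i$ repeats `Run`$(g(u_\sigma)-\gamma_i,(u_t))$, limited to $n_i$ steps, until one run lasts $n_i$ steps. Since $n_0>T$, this defines the strategy up to the horizon.

**Computation** Each value $g(v)$ is a linear program. The second-best vertex is found by maximizing over each face $\{\mu(c)=0\}$ with $\widehat\mu(c)>0$, because no other vertex has a support containing that of $\widehat\mu$. Policies are never enumerated.

## 6. Regret performances

**Theorem 7 (Performance of `ASP-KD`)** *Under Assumption 1, for $T\ge\max\{K,DS\}$,*
$$\mathcal R_{\mathbf M}(\texttt{ASP-KD},T)\lesssim\sqrt{KT}+DS\,\Gamma\Big(T,\frac{T_\star}T\Big).\tag{4}$$
*Moreover, for every $\Delta\in(0,\Delta_{\mathbf M}]$,*
$$\mathcal R_{\mathbf M}(\texttt{ASP-KD},T)\lesssim\frac{K\log T}\Delta+DS\,\Gamma\Big(\frac1\Delta,\frac{DS\Delta}{K\log T}\Big).\tag{5}$$

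The proof is in Appendix C. Compared with the bound for `IMED-KD`, the coefficient of $\log T$ in (5) is smaller by a factor of order $(D+B)/\Delta$. The second term of (5) stays bounded as $T$ grows.

**Corollary 8 (Minimax rates)** *Let $S\ge6$, $K\ge3S$, $D\ge3$ and $\alpha>0$. The following hold up to factors depending only on $\alpha$.*

*(a) If $T\ge\max\{K^{1+\alpha},DS\}$, the minimax regret over MDPs satisfying Assumption 1 is the right-hand side of (4).*

*(b) If the conditions of Theorem 2(b) hold and $T^\alpha\le1/\Delta$, the minimax regret over those MDPs with $\Delta_{\mathbf M}\ge\Delta$ is the right-hand side of (5).*

Three regimes appear in the range of part (a).

- For $T\le T_\star^{0.99}$, the minimax regret has order $DS$, so it does not grow with $T$ or $K$.
- For $T$ of order $T_\star$, it has order $\sqrt{KT}\log\log T$. This exceeds $\sqrt{KT}+DS$ by an unbounded factor.
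- For $T\ge T_\star(\log\log T)^2$, it has order $\sqrt{KT}$, as in a $K$-armed bandit.

## 7. Conclusion

For known horizons $T\ge\max\{K^{1+\alpha},DS\}$, and outside the smallest values of $S$, $K/S$ and $D$, we determined the minimax expected regret with known dynamics up to constants. In this range, lazy chains and complicated recurrent classes are no worse than a star with one slow corridor.

Two small discrepancies remain. For $K\le T\le K^{1+o(1)}$, our gap-free bounds may differ by a factor $O(\log\log T)$. For horizons superpolynomial in $1/\Delta$, our gap-dependent bounds may differ by an additive term $O(DS\log\log\log T)$, by (1). It would also be useful to have a version of the strategy that does not need the horizon.

## Appendix A. Proofs of the lower bounds

Let $R$ bound the regret of $\mathbb A$ on $\mathcal M_\Delta$, and let $\mathbb P_0$ and $\mathbb E_0$ refer to $\mathbf M_0$. Throughout the family, every step has non-negative regret $g^\star-\mathbf m(c_t)$. In $\mathbf M_{c,\varepsilon}$, every step not playing $c$ has regret at least $\varepsilon$. For $\varepsilon\le1/8$, the Bernoulli divergence satisfies
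$$\mathrm{kl}(\tfrac12,\tfrac12+2\varepsilon)=-\tfrac12\log(1-16\varepsilon^2)\le11\varepsilon^2.\tag{6}$$

**Lemma 9 (One tour)** *Let $\varepsilon\in[\Delta,1/8]$, and let $1\le t\le T$ be an integer with $R\le\varepsilon t/32$. Let $0\le k\le\min\{t/2,2^{-11}\varepsilon^{-2}\}$.*

*(i) Every arm $c\ne c_0$ satisfies $\mathbb P_0(N_c(t)>k)\ge7/8$.*

*(ii) For every integer $0\le t'<t$ with $t'\le kJ/8$, the steps in $(t',t]$ contribute at least $W/36$ to the regret in $\mathbf M_0$.*

**Proof:** (i) On the event $\{N_c(t)\le k\}$, at least $t/2$ steps do not play $c$. Its probability under $\mathbf M_{c,\varepsilon}$ is thus at most $2R/(\varepsilon t)\le1/16$. This event depends on the rewards of $c$ only through the first $\lfloor k\rfloor$ of them. By (6) and Pinsker's inequality, its probabilities under the two models differ by at most $\sqrt{11k\varepsilon^2/2}\le1/16$.

(ii) At most $J/8$ arms satisfy $N_c(t')>k$. By (i), the expected number of distinct arms played in $(t',t]$ is at least
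$$\tfrac78(J-1)-\tfrac18J=\tfrac34J-\tfrac78.$$
Each leaf has $a$ arms, so the expected number of leaves visited is at least $\frac34n-\frac78$. Changing leaf requires a transition from the corridor to the hub. The expected number of these transitions in the interval is therefore at least $\frac34n-\frac{15}8\ge n/4$.

Each corridor step produces such a transition with probability $1/d$, and has regret at least $1/2$. The contribution is thus at least $dn/8$. This is at least $W/36$, because $d\ge D/3$ and $n\ge2S/3$. □

**Proof of Proposition 3:** Set $\theta=2^{22}R/K$, $e_0=\varepsilon$ and $e_{j+1}=\theta e_j^2$. Then $\theta e_j=(\theta\varepsilon)^{2^j}$ and $e_{j+1}\ge2^{22}e_j$. Let $q\ge1$ be the first index with $e_q>1/8$. For $j<q$, put
$$t_j=\lceil32R/e_j\rceil,\qquad k_j=2^{-11}e_j^{-2},$$
and let $t_q=0$. Then $T\ge t_0>\dots>t_q$. For $j<q$, we have $k_j\le t_j/2$ because $Re_j\ge1$. Also,
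$$t_{j+1}\le64R/e_{j+1}=k_jK/32\le k_jJ/8.$$
Lemma 9(ii) applies to each of the $q$ disjoint intervals $(t_{j+1},t_j]$, so $\mathcal R_{\mathbf M_0}(\mathbb A,T)\ge qW/36$.

Finally, $(\theta\varepsilon)^{2^q}>\theta/8\ge R/K$ and $\log(\theta\varepsilon)\le23\log(2+R\varepsilon/K)$. Hence
$$\Gamma(R/K,R\varepsilon/K)\le\log(2+23\cdot2^q)\le4q.\qquad\square$$

**Proof of Theorem 2:** Let $\bar R$ be the supremum in the statement. In both parts $T\ge W$, and we claim that $\bar R\gtrsim W$. This is clear if $\bar R>T/256$. Otherwise, apply Lemma 9(ii) with $\varepsilon=1/8$, $t=T$ and $k=t'=0$.

*Part (a).* Take $k=2T/J\in[2,T/2]$ and $\varepsilon=(2^{11}k)^{-1/2}\in[\Delta,1/8]$. If $\bar R\le\varepsilon T/32$, then Lemma 9(i) gives
$$T\ge\sum_c\mathbb E_0N_c(T)\ge\tfrac78(J-1)k\ge\tfrac{21}{16}T,$$
which is impossible. Thus $\bar R>\varepsilon T/32\gtrsim\sqrt{KT}$.

Let $R=\max\{\bar R,W,\sqrt{KT}\}\lesssim\bar R$ and $y=R/W\ge1$, so that $R^2/(KT)=y^2T_\star/T$. We claim that
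$$W\,\Gamma(T/K,\,32y^2T_\star/T)\lesssim R.$$
If $R\le T/256$, this follows from Proposition 3 with $\varepsilon=32R/T$, using $R/K\ge\sqrt{T/K}$. If $R>T/256$, the second argument of $\Gamma$ is at least a constant times the first, so $\Gamma\lesssim1$ and the claim again holds. By (1),
$$W\,\Gamma(T/K,T_\star/T)\lesssim R+W\log\big(1+\log_2(32y^2)\big)\lesssim R+Wy=2R.$$

*Part (b).* Put $z=\Delta\bar R/K$. Some arm $c\ne c_0$ satisfies $\mathbb E_0N_c(T)\le\bar R/(\Delta(J-1))$. By the chain rule, (6) and $J-1\ge3K/16$, the divergence between the laws of the history under $\mathbf M_0$ and $\mathbf M_{c,\Delta}$ is at most $59z$.

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). With $E=\{N_c(T)>T/2\}$, it gives $2\bar R\ge\frac14\Delta Te^{-59z}$. Hence
$$e^{67z}\ge8ze^{59z}\ge\Delta^2T/K\ge\sqrt T,$$
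and $\bar R\gtrsim K\log(T)/\Delta$.

Now let $R=\max\{\bar R,W,K/\Delta\}\lesssim\bar R$ and $y=R/W$. If $R\le\Delta T/32$, Proposition 3 with $\varepsilon=\Delta$ yields $W\Gamma(1/\Delta,yW\Delta/K)\lesssim R$. The factor $y$ is removed by (1), as in part (a). Otherwise,
$$R>\Delta T/32\ge W/(32\Delta)\gtrsim W\,\Gamma(1/\Delta,0),$$
which also suffices. □

## Appendix B. Cost of a run

**Proof of Lemma 6:** The claim is trivial when $\lambda\le0$, so suppose $\lambda>0$. Let $V_t$ be the table before the update at time $t$.

We first show that the table stays non-negative. Fix a time $t$ at which the run plays. Put $\theta=\lambda/g(v_t)\in(0,1]$ and $f=\theta h_{v_t}$. By (3), $0\le f\le\lambda D\le V_\sigma$. For $\sigma\le t'\le t$ we have $v_{t'}\ge v_t\ge\theta v_t$, so (2) gives
$$\max_a\{v_{t'}(s,a)-\lambda+\mathbf p(s,a)f\}\ge f(s)\quad\text{for all }s.$$
Every update up to time $t$ therefore preserves $V\ge f$. In particular, $V_{t+1}\ge0$.

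Let $\delta_t=V_t(s_t)-V_{t+1}(s_t)\ge0$. Each entry of the table decreases within $[0,2D]$, so $\sum_t\delta_t\le2DS$. Since $V_{t+1}(s_t)\le q_t(a_t)$,
$$\lambda-v_t(c_t)\le\mathbf p(c_t)V_t-V_{t+1}(s_t).$$
The event $\{\sigma\le t<\tau\}$ belongs to $\mathcal F_t$, so in expectation we may replace $\mathbf p(c_t)V_t$ by $V_t(s_{t+1})$. Moreover,
$$V_t(s_{t+1})-V_{t+1}(s_t)\le V_{t+1}(s_{t+1})-V_t(s_t)+2\delta_t.$$
Summed over the run, the right-hand side is at most $V_\tau(s_\tau)-2D+4DS\le4DS$. □

## Appendix C. Finite-time analysis of ASP-KD

The *cost* of a set of steps is the expected sum of $g^\star-\mathbf m(c_t)$ over those steps. Fix an optimal vertex $\mu^\star$. Note that $T\ge K\ge2$ and $\xi\le\zeta\le\bar\varepsilon\le1$.

### C.1. The first stage

Let $G$ be the event that $|\widehat m_{c,k}-\mathbf m(c)|\le\sqrt{2\log(T)/k}$ for all $c$ and all $k\le T$. By Hoeffding's inequality, $\mathbb P(G^c)\le2KT^{-3}\le2T^{-2}$. On $G$,
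$$\mathbf m\le\bar u_t\le\mathbf m+w_t.\tag{7}$$

**Lemma 10 (Aiming high)**

*(i) On $G$, once phases $0,\dots,j-1$ have ended before the horizon, $g(\bar u_t)\le g^\star+\varepsilon_j$.*

*(ii) For $\varepsilon\in(0,1]$, the phases with $\varepsilon_j>\varepsilon$ have total cost $\lesssim\Phi(\varepsilon)$, where*
$$\Phi(\varepsilon)=\frac{KL}\varepsilon+W\,\Gamma\Big(\frac1\varepsilon,\frac{W\varepsilon}{KL}\Big).$$

*(iii) The steps after commitment have cost $\lesssim D$. On $G$, the test after phase $j$ succeeds if $\varepsilon_{j+1}\le\Delta_{\mathbf M}/3$.*

**Proof:** (i) The claim holds for $j=0$, since $\bar u_t\le1$. Suppose that it holds for $j$, and that phase $j$ ends at time $\tau\le T$. Then $g(\bar u_\tau+\Lambda_jw_\tau)<g^\star+2\varepsilon_j$. For $\mu\in\mathcal Q$, write $\Delta_\mu=g^\star-\langle\mu,\mathbf m\rangle\ge0$. The first inequality of (7) gives $\Lambda_j\langle\mu,w_\tau\rangle\le\Delta_\mu+2\varepsilon_j$. The second, together with $\Lambda_j\ge4$, then gives
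$$\langle\mu,\bar u_\tau\rangle\le g^\star+\varepsilon_{j+1}-\tfrac34\Delta_\mu.\tag{8}$$
This proves the claim for $j+1$.

(ii) In phase $j$, we have $\lambda=g(\bar u_\sigma)+\varepsilon_j$ and $v_t=\bar u_t+\Lambda_jw_t$. Using (7) on $G$, and the range $[0,1]$ of $\mathbf m$ and $\bar u_t$ outside $G$,
$$g^\star-\mathbf m(c_t)\le\big(\lambda-v_t(c_t)\big)+\big((\Lambda_j+1)w_t(c_t)-\varepsilon_j\big)+2\,\mathbb I\{G^c\}.$$
By Lemma 6, the first term contributes at most $4W$ per phase. The last contributes at most $4/T$ over all phases. A pair played $k$ times in the phase contributes to the middle term at most
$$2(\Lambda_j+1)\sqrt{Lk}-\varepsilon_jk\le(\Lambda_j+1)^2L/\varepsilon_j.$$
Since $(\Lambda_j+1)^2\le25\max\{1,x_j\}$, the first two terms contribute at most $29\max\{W,KL/\varepsilon_j\}$ in phase $j$.

The sequence $(\varepsilon_j)$ at least halves at each phase. Hence the phases with $\varepsilon_j>\varepsilon$ and $x_j<1$ contribute at most $58KL/\varepsilon$ in total.

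Each phase with $\varepsilon_j>\varepsilon$ and $x_j\ge1$ contributes at most $29W$, and it remains to count these phases. They satisfy $x_j\ge y$, where $y=\max\{1,x_0\varepsilon\}$. While $x_j\ge1$, the recursion reads $4x_{j+1}=\sqrt{4x_j}$. Therefore
$$2^j\le\frac{\log(4x_0)}{\log(4y)}\le1+\frac{\log(1/\varepsilon)}{\log(2+x_0\varepsilon)},$$
and their number is $\lesssim\Gamma(1/\varepsilon,x_0\varepsilon)$.

(iii) On $G$, (7) and (i) give $\langle\mu^\star,\bar u_\tau\rangle\ge g^\star\ge g(\bar u_\tau)-\varepsilon_{j+1}$. A successful test therefore forces $\widehat\mu=\mu^\star$. If $\varepsilon_{j+1}\le\Delta_{\mathbf M}/3$, then by (8) every other vertex has value at most $g^\star-\frac54\varepsilon_{j+1}$, so the test succeeds.

Commitment to a suboptimal vertex costs at most $T\,\mathbb P(G^c)\le1$. Now condition on a history at commitment for which $\widehat\mu$ is optimal. Reaching its support costs at most $D$. By (2), the quantities $g^\star+h_{\mathbf m}(s)-\mathbf m(s,a)-\mathbf p(s,a)h_{\mathbf m}$ are non-negative. Their $\widehat\mu$-average is zero, so they vanish on the support of $\widehat\mu$. The remaining cost thus telescopes in expectation, and is at most $D$ by (3). □

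### C.2. The second stage

The next lemma follows the usual analysis of MOSS. Define
$$Z_c=\sup_{k\ge1}\big(\mathbf m(c)-\widehat m_{c,k}-b_k\big)_+,\qquad Z=\sum_c\mu^\star(c)Z_c,\qquad o_{t,i}=\big(u_t(c_t)-\mathbf m(c_t)-\gamma_i\big)_+.$$
At all times, $g(u_t)\ge\langle\mu^\star,u_t\rangle\ge g^\star-Z$.

**Lemma 11 (Index deviations)** *We have $\mathbb EZ\le C_0\xi$ for a universal constant $C_0$. For $0\le i\le I$, we have $\mathbb E\sum_{t\le T}o_{t,i}\le Q_i$.*

**Proof:** Let $r$ be a power of two, and let $l=\log_+(T/(2Kr))$. For $r\le k<2r$ and $z>0$, the inequality $\mathbf m(c)-\widehat m_{c,k}-b_k>z$ implies $k(\mathbf m(c)-\widehat m_{c,k})>\sqrt{rl}+rz$. By Hoeffding's maximal inequality, this happens for some such $k$ with probability at most $e^{-l-rz^2}$. Integrating in $z$ and summing over $r$ gives
$$\mathbb EZ_c\le\sum_{r=1,2,4,\dots}\min\{1,2Kr/T\}\,r^{-1/2}\lesssim\xi.$$

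For the second claim, write $\gamma=\gamma_i\in[\xi,1]$. Pair $c$ contributes at most
$$1+\sum_{k\ge1}\big(\widehat m_{c,k}-\mathbf m(c)-\gamma/2\big)_++\sum_{k\ge1}(b_k-\gamma/2)_+.$$
The first sum has expectation at most $\int_{\gamma/2}^\infty\sum_{k\ge1}e^{-2kz^2}dz\le1/\gamma$. Since $\log_+x\le2\sqrt x$, we have $b_k\le\beta k^{-3/4}$ with $\beta=\sqrt{2/\xi}$. Only indices $k\le(2\beta/\gamma)^{4/3}$ contribute to the second sum, which is thus at most
$$4\beta(2\beta/\gamma)^{1/3}=8\xi^{-2/3}\gamma^{-1/3}.$$
As $1\le1/\gamma\le\xi^{-2/3}\gamma^{-1/3}$, the total over all pairs is at most $10K\xi^{-2/3}\gamma^{-1/3}=Q_i$. □

**Lemma 12 (Aiming low)** *The second stage has cost $\lesssim\sqrt{KT}+W(I+1)$.*

**Proof:** Let $M_i$ be the number of runs at level $i$, and let $X_i=(g(u_t)-g^\star)_+$ at the start of that level. Both are set to zero if the level is not reached. Every run of the level except the last lowers $g(u_t)$ by more than $\gamma_i$. Hence $(M_i-1)\gamma_i\le X_i+Z$. With $y_i=\mathbb EX_i/\gamma_i$, this gives
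$$\mathbb EM_i\le1+C_0+y_i.\tag{9}$$

We show that $y_i\lesssim1$. By Lemma 10(i) and $u_t\le\bar u_t$, we have $\mathbb EX_I\le\bar\varepsilon+\mathbb P(G^c)\le3\gamma_I$, so $y_I\le3$.

Consider a run of level $i$, with aspiration $\lambda$ and length $\ell$. At each of its steps,
$$\lambda-g^\star-\gamma_i\le\big(\lambda-u_t(c_t)\big)+\big(\mathbf m(c_t)-g^\star\big)+o_{t,i}.$$
Sum over the run and condition on $\mathcal F_\sigma$. The first term gives at most $4W$ by Lemma 6. The second gives at most $D\le W$ by (2) and (3). Since $\lambda$ is $\mathcal F_\sigma$-measurable and the resulting bound is non-negative,
$$\mathbb E\big[\ell\,(\lambda-g^\star-\gamma_i)_+\mid\mathcal F_\sigma\big]\le5W+\mathbb E\Big[\sum_{t\text{ in the run}}o_{t,i}\,\Big|\,\mathcal F_\sigma\Big].\tag{10}$$

If level $i-1$ is reached, the last run of level $i$ has $\ell=n_i$. Since $g(u_t)$ is non-increasing, its aspiration satisfies $X_{i-1}\le2\gamma_i+(\lambda-g^\star-\gamma_i)_+$. Summing (10) over the runs of level $i$ and applying Lemma 11 yields
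$$\mathbb EX_{i-1}\le2\gamma_i+\frac{5W\,\mathbb EM_i+Q_i}{n_i}\le\gamma_i\Big(2+\frac{\mathbb EM_i}4+\frac1{20}\Big).$$
By (9) and $\gamma_i=2\gamma_{i-1}$, we obtain $y_{i-1}\le5+(C_0+y_i)/2$. By induction, $y_i\le10+C_0$, and so $\mathbb EM_i\lesssim1$ at every level.

Finally, $\lambda\ge g^\star-Z-\gamma_i$. Every step of level $i$ therefore satisfies
$$g^\star-\mathbf m(c_t)\le Z+2\gamma_i+\big(\lambda-u_t(c_t)\big)+o_{t,i}.$$
Each run has at most $n_i$ steps, so the cost of the stage is at most
$$T\,\mathbb EZ+\sum_{i=0}^I\big((2\gamma_in_i+4W)\,\mathbb EM_i+Q_i\big)\lesssim\sqrt{KT}+\sum_{i=0}^I(W+Q_i).$$
The claim follows from $Q_i\le10\cdot2^{-i/3}\sqrt{KT}$. □

### C.3. Combining the stages

**Proof of Theorem 7:** By Lemma 10(iii), commitment has cost $\lesssim D$, which both bounds absorb. Since $U\zeta\ge K$, we have $\bar\varepsilon/\zeta\le L$. By Lemma 12, the second stage therefore always has cost $\lesssim U$. When $\bar\varepsilon=\zeta$, it has cost $\lesssim\sqrt{KT}+W$.

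*Proof of (4).* Put $\rho=T_\star/T$, and suppose first that $\rho\le L^2$. If $\bar\varepsilon=1$, the first stage is empty. Otherwise $\bar\varepsilon\ge\max\{KL/U,1/T\}$, and its cost is
$$\lesssim\Phi(\bar\varepsilon)\le U+W\Gamma(T,0)\lesssim U.$$
The regret is thus $\lesssim U$. This proves (4), since $\log L\lesssim\Gamma(T,L^2)\le\Gamma(T,\rho)$.

Suppose now that $\rho>L^2$. Then $\zeta=W/T$ and $KL/U\le KL/W=\zeta L/\rho\le\zeta$, so $\bar\varepsilon=\zeta$. Since $\rho/L\ge\sqrt\rho$,
$$\Phi(\zeta)=WL/\rho+W\Gamma(T/W,\rho/L)\lesssim W\Gamma(T,\rho).$$
Adding the cost of the second stage gives (4).

*Proof of (5).* The right-hand side of (5) has the order of $\Phi(\Delta/3)$.

Suppose that $\Delta\ge3\bar\varepsilon$. By Lemma 10(iii), on $G$ every step before commitment belongs to a phase with $\varepsilon_j>\Delta/3$. These phases have cost $\lesssim\Phi(\Delta/3)$. All other steps before commitment occur only outside $G$, and cost at most $T\,\mathbb P(G^c)\le1$.

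Suppose that $\Delta<3\bar\varepsilon$. Every phase then has $\varepsilon_j>\Delta/3$, so the first stage again has cost $\lesssim\Phi(\Delta/3)$. For the second stage there are two cases.

- If $\bar\varepsilon>\zeta$, its cost is $\lesssim U\le KL/\bar\varepsilon\le3KL/\Delta$.
- If $\bar\varepsilon=\zeta$, its cost is $\lesssim\sqrt{KT}+W$. Here either $\sqrt{KT}\le W$, or $\sqrt{KT}=K/\zeta\le3K/\Delta$.

In both cases the cost is $\lesssim\Phi(\Delta/3)$. □

**Proof of Corollary 8:** In part (a), $T/K\ge T^{\alpha/(1+\alpha)}$. Theorem 2(a) and (4) therefore agree up to a factor depending only on $\alpha$.

In part (b), put $z=W\Delta/K$. We compare $\Gamma(1/\Delta,z)$ with $\Gamma(1/\Delta,z/\log T)$. If $z\ge\log^2T$, then $\sqrt z\le z/\log T\le z$, so they have the same order. Otherwise, since $T^\alpha\le1/\Delta\le T$, both lie between $\Gamma(T^\alpha,\log^2T)$ and $\Gamma(T,0)$. These two quantities have order $\log\log T$, up to factors depending only on $\alpha$. □
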